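\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sequential dual control of an unknown input matrix:\\The optimal exploration law for relative accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve a multivariable Bayesian exploration problem exactly, in every dimension and over all feedback strategies. The plant is linear, with Gaussian noise, a measured state, a known state matrix, and an unknown square or tall input matrix with a matrix-normal prior. The experiment must certify a given relative accuracy, and its cost is the energy injected into the state equation. The optimal law always probes the direction in which the estimated gain is smallest compared with its posterior standard deviation. In continuous time, for generic priors, this law maximizes the probability of success for every accuracy and every budget on the predicted energy. In discrete time, it attains the minimal expected energy as the probing amplitude tends to zero. For a square unknown gain, we also show that one semidefinite program gives the minimal expected energy for a common-Lyapunov robust $H_2$ certificate, up to an additive term of order $n^2$ times a logarithm. For an $n\times n$ gain with zero prior mean, open-loop exploration needs at least a constant times $n^2$ as much energy as feedback exploration.
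\end{abstract}

\section{Introduction}

An input applied to an uncertain plant disturbs the plant and also teaches us about it. Dual control theory describes the best compromise by a dynamic program whose state is the posterior distribution \cite{feldbaum}. This program has been solved analytically for a finite-state example \cite{sternby}, and has been studied in depth for scalar plants with one unknown parameter \cite{astrom,carruth}. Explicit solutions have recently been found for minimax formulations \cite{rantzer,ho}. Multivariable Bayesian problems are normally treated by approximation \cite{mesbah}.

A common simplification is to explore first and control afterwards. One then asks for the cheapest experiment that permits a robust design \cite{bombois,umenberger}. Venkatasubramanian, K\"ohler, Berberich and Allg\"ower \cite{source} fix a harmonic input in advance and use gain scheduling to absorb the unpredictable change of the estimate. Their exploration design is carried over to bounded disturbances in \cite{nonstochastic}. These results give sufficient conditions. They leave open how much energy is necessary, and how an optimal experiment reacts to its own data.

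Adaptive input designs do react to the data. They are known to be optimal to leading order, or up to constant factors, for long experiments \cite{gerencser,wagenmaker,chatzikiriakos}. Greedy designs based on the information matrix have been proposed for short ones \cite{blanke}. In process control, it is an established principle that the weak directions of an ill-conditioned plant should be excited most strongly \cite{koung}. However, these directions are unknown, and their estimates move during the experiment. None of these works identifies an exactly optimal strategy at a finite accuracy.

We find such a strategy for plants with a known state matrix and an unknown $n\times m$ input gain, $m\le n$, under the type of Gaussian prior used in \cite{source}. The cost is the energy injected into the state equation, rather than the input energy used in \cite{source}. When the goal is relative accuracy, it is optimal always to probe the direction with the smallest posterior signal-to-noise ratio. In continuous time, for generic priors, the predicted energy of this law is stochastically smaller than that of any other strategy (Theorem~\ref{thm:main}). In discrete time, the law attains the minimal expected energy in the limit of small amplitudes (Theorem~\ref{thm:discrete}). We are not aware of an earlier exact solution of a data-dependent exploration problem for a linear plant in arbitrary dimension. For $m=n$, a targeted version of the law certifies robust $H_2$ performance with a common Lyapunov function. Its energy exceeds the minimum by at most $n^2$ times a logarithmic factor (Theorem~\ref{thm:dual}).

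The reason for exact optimality is algebraic. Probing the $i$th singular direction moves the singular values of the normalized estimate according to Muirhead's $i$th differential operator \cite{muirhead}. These operators satisfy a known commutation relation \cite{ibukiyama,hashiguchi}, of the kind found by Dub\'edat for Schramm--Loewner evolutions \cite{dubedat}. We use it as a substitute for the independence of the arms in optimal allocation problems \cite{karatzas,jacka}. The main technical work is to justify this argument near collisions of singular values.

\section{Problem Statement}
\subsubsection*{Notation}
The Euclidean and spectral norms are denoted by $\|\cdot\|$. The matrix $N\in\R^{n\times m}$ has independent standard Gaussian entries. We write $\partial_i=\partial/\partial h_i$, $\partial_e=\partial/\partial e$ and $[\cA,\cB]=\cA\cB-\cB\cA$. The letter $c$ denotes positive constants whose value may change from line to line.

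\subsection{Setting}
We study the plant
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+B_0Gu_k+w_k,\qquad w_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I),
\end{equation}
with measured state $x_k\in\R^{n_\mathrm{x}}$. The matrices $A$ and $B_0\in\R^{n_\mathrm{x}\times n}$ are known, and $B_0^\top B_0=I$. The gain $G\in\R^{n\times m}$ is unknown. If $B_0=I$, the whole input matrix is unknown. If $m=n<n_\mathrm{x}$, the plant is underactuated and only the range of its input matrix is known.

\begin{assumption}\label{a1}
We have $m\le n$ and $G=\hat G_0+ND_0^{-1/2}$, where $\hat G_0$ and $D_0\succ0$ are known and $N$ is independent of the noise and of $x_0$.
\end{assumption}

A \emph{strategy} chooses the inputs and a stopping time $T$ as causal, possibly randomized, functions of the measurements. Its \emph{energy} is
\begin{equation}\label{eq:energy}
\cE=\E\sum_{k<T}\|Gu_k\|^2,
\end{equation}
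where the expectation includes the prior. This cost measures the perturbation of the plant and does not depend on the units of the inputs.

The data enter through $y_k=B_0^\top(x_{k+1}-Ax_k)=Gu_k+B_0^\top w_k$. Set
\[
D_k=D_0+\sum_{i<k}u_iu_i^\top,\qquad
\hat G_k=\Big(\hat G_0D_0+\sum_{i<k}y_iu_i^\top\Big)D_k^{-1}.
\]
By Bayes' rule, the posterior at any finite stopping time $T$ is the law of $\hat G_T+ND_T^{-1/2}$. Fix $\delta\in(0,1/2]$ and $c_\delta$ with $\Prob(\|N\|^2\le c_\delta)\ge1-\delta$. As in \cite{umenberger,source}, the credibility region
\[
\mathbf G_T=\{G':(G'-\hat G_T)D_T(G'-\hat G_T)^\top\preceq c_\delta I\}
\]
then contains $G$ with probability at least $1-\delta$.

\subsubsection*{Control goal}
We consider two requirements on this region.

\begin{definition}[Relative accuracy]\label{def:acc}
The data certify relative accuracy $\varrho\in(0,1]$ if $\|(G'-\hat G_T)u\|\le\varrho\|\hat G_Tu\|$ for all $u\in\R^m$ and all $G'\in\mathbf G_T$.
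\end{definition}

For $m=n$, this means $G'=(I+\Delta)\hat G_T$ with $\|\Delta\|\le\varrho$. A gain $K$ designed beforehand for this multiplicative uncertainty keeps its guarantees when it is scheduled as $u_k=\hat G_T^{-1}Kx_k$.

\begin{definition}[Robust $H_2$ performance]\label{def:perf}
Given an output matrix $C$, the data certify the level $\gamma_\mathrm{p}$ if there are $K$ and $X\succ0$ with $\tr(CXC^\top)<\gamma_\mathrm{p}^2$ and
\begin{equation}\label{eq:lyap}
X\succ(A+B_0G'K)X(A+B_0G'K)^\top+I\qquad\text{for all }G'\in\mathbf G_T.
\end{equation}
\end{definition}

In that case, $u_k=Kx_k$ is stabilizing and keeps the stationary variance of $Cx_k$ below $\gamma_\mathrm{p}^2$, with probability at least $1-\delta$. We write $\cE^\star_\mathrm{acc}$ and $\cE^\star_\mathrm{perf}$ for the infimum of \eqref{eq:energy} over all strategies that almost surely stop with the respective certificate. Section~\ref{sec:exploration} determines the first quantity. Sections~\ref{sec:robust} and~\ref{sec:dual} treat the second.

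\section{Preliminaries}

\subsection{The normalized estimate}
For any factorization $D=LL^\top$, define
\[
F=\hat GL,\qquad H=FF^\top=\hat GD\hat G^\top .
\]
Let $h_1\le\dots\le h_m$ be the eigenvalues of $F^\top F$, with orthonormal eigenvectors $v_1,\dots,v_m$. The $h_i$ do not depend on the factorization. Since $\mathbf G_T=\{(F+\sqrt{c_\delta}\,\Delta)L^{-1}:\|\Delta\|\le1\}$, relative accuracy $\varrho$ is certified if and only if
\begin{equation}\label{eq:goal}
h_1\ge r:=c_\delta/\varrho^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{a1} hold.
\begin{itemize}
\item[\textbf{I.}] The input $u=\sqrt s\,Lv$, $\|v\|=1$, has conditional energy $s(\|Fv\|^2+n)$ and increases $\log\det D$ by $\log(1+s)$. For a suitable new factor $L^+$,
\begin{equation}\label{eq:step}
F^+=F+\big((\sqrt{1+s}-1)Fv+\sqrt s\,g\big)v^\top,
\end{equation}
where $g\sim\mathcal N(0,I)$ is independent of the past.
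\item[\textbf{II.}] If $T<\infty$ almost surely and $\cE<\infty$, then
\begin{gather}
\E H_T\succeq H_0,\qquad \tr(\E H_T-H_0)=\cE,\label{eq:mean}\\
\E\log\det(D_0^{-1}D_T)\le m\log\frac{11(\tr H_0+nm+\cE)}{nm}.\label{eq:logdet}
\end{gather}
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Part I.} Given the past, $Gu\sim\mathcal N(\sqrt sFv,sI)$. Hence $y-\hat Gu=\sqrt{1+s}\,g$ and $\hat G^+=\hat G+\sqrt{s/(1+s)}\,gv^\top L^{-1}$. Take $L^+=L(I+(\sqrt{1+s}-1)vv^\top)$.

\textbf{Part II.} By Part I, $H^+-H$ and $Guu^\top G^\top$ both have conditional mean $s(Fvv^\top F^\top+I)$. Moreover, $H_{k\wedge T}$ is bounded above by the conditional mean of the integrable matrix $GD_TG^\top$, so it is uniformly integrable. This gives \eqref{eq:mean}.

The arithmetic--geometric mean inequality gives $\det(G^\top G)\det D_T\le(\tr(GD_TG^\top)/m)^m$, and $\E\tr(GD_TG^\top)=\tr H_0+nm+\cE$. Next, apply Gram--Schmidt to the columns of $GD_0^{1/2}$. The squared lengths obtained are conditionally noncentral $\chi^2$ with $n,\dots,n-m+1$ degrees of freedom, so they dominate the central laws. Since $\E\log\chi_i^2\ge\log(i/4)$, we get
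\[
\E\log\det(D_0G^\top G)\ge\sum_{i=n-m+1}^n\log(i/4)\ge m\log(n/11).
\]
Jensen's inequality now yields \eqref{eq:logdet}.
\end{proof}

\subsection{Continuous-time experiments}
In a continuous-time experiment, we observe $dy=Gu\,dt+dw$, where $w$ is a standard Brownian motion. The input is any locally bounded causal function of $y$ and of independent randomness. Sums become integrals in the formulas for $D$ and $\hat G$, and the proof of \eqref{eq:logdet} is unchanged. A discrete-time strategy is the special case in which $u$ is held constant on unit intervals.

The posterior remains Gaussian, and $d\hat G=dW\,u^\top D^{-1}$, where the innovation $dW=dy-\hat Gu\,dt$ is a Brownian motion \cite[Ch.~11--12]{liptser}. Write $u=Lv$, with $v$ of any length, and let $\dot L=\frac12Lvv^\top$. This preserves $D=LL^\top$ and gives
\begin{equation}\label{eq:Fdyn}
dF=\big(dW+\tfrac12Fv\,dt\big)v^\top,\qquad de=(\|Fv\|^2+n\|v\|^2)\,dt,\quad e_0=0.
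\end{equation}
Here $e_t$ is the \emph{predicted energy}, the integral of the posterior mean of $\|Gu\|^2$. It is known online, and its mean at the end of the experiment is $\cE$. The generator of \eqref{eq:Fdyn} is
\[
\cQ_v\varphi=\frac12\sum_{a=1}^n\Big(\sum_{b=1}^m(v)_b\frac{\partial}{\partial F_{ab}}\Big)^2\varphi+\frac12\langle Fvv^\top,\nabla_F\varphi\rangle+(\|Fv\|^2+n\|v\|^2)\partial_e\varphi .
\]
The next lemma is a standard eigenvalue computation, as for Wishart processes \cite{bru}. Throughout, $p=n-m+1$.

\begin{lemma}\label{lem:gen}
Let $\varphi(h,e)$ be smooth. Wherever the $h_i$ are distinct, $\cQ_v\varphi=\sum_i(v^\top v_i)^2\cL_i\varphi$, with
\begin{equation}\label{eq:Li}
\cL_i=2h_i\partial_i^2+(h_i+p)\partial_i+\sum_{l\ne i}\frac{h_l\partial_l-h_i\partial_i}{h_l-h_i}+(h_i+n)\partial_e .
\end{equation}
\end{lemma}
\begin{proof}
The map $v\mapsto\cQ_v\varphi$ is a quadratic form. Reflecting $v_i$ together with its left singular vector fixes both $F$ and $\varphi$, so the form is diagonal in the basis $(v_i)$. Now take $v=v_i$. In this basis, entry $(i,i)$ of $F^\top F$ changes by $(h_i+n)dt+2\sqrt{h_i}\,dW_i$. Entries $(l,i)$ and $(i,l)$ change by $\sqrt{h_l}\,dW_l$, and the others do not change. By second-order perturbation theory, $h_l$ has drift $h_l/(h_l-h_i)$, and the same amount is subtracted from the drift of $h_i$. This is \eqref{eq:Li}.
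\end{proof}

\section{Targeted Exploration}\label{sec:exploration}
We first define the exploration law and the diffusion it generates. We then show that probing any other direction cannot help, and deduce optimality in continuous and discrete time.

\subsection{Exploration strategy}
The \emph{weakest-direction law} is
\begin{equation}\label{eq:law}
u=\sqrt s\,Lv_1,\qquad\text{that is,}\qquad
u\in\operatorname*{arg\,min}_{u^\top D^{-1}u=s}\|\hat Gu\|^2 .
\end{equation}
In continuous time, $s$ only sets the time scale, and we take $s=1$. The generator of $(h,e)$ is then $\cL_1$. We realize it with $h_1=\|z\|^2$, $z\in\R^p$, and $h_l=\sigma_l^2$ for $l\ge2$:
\begin{equation}\label{eq:ref}
dz=\tfrac12\Big(1-\sum_{l\ge2}\psi_l\Big)z\,dt+dW,\qquad
d\sigma_l=\tfrac12\psi_l\sigma_l\,dt,\qquad
de=(h_1+n)\,dt,
\end{equation}
where $\psi_l=1/(h_l-h_1)$ and $W$ is now a Brownian motion in $\R^p$.

\begin{lemma}\label{lem:ref}
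If $h_1<h_2$ initially, then \eqref{eq:ref} has a global solution, and $h_1<h_2$ at all times. The distance in $(z,\sigma)$ between two solutions with the same $W$ grows by at most the factor $\exp(t/2)$. Hence the solution extends by continuity to initial values with $h_1=h_2$. The extension satisfies $h_1<h_2$ and \eqref{eq:ref} for all $t>0$.
\end{lemma}
\begin{proof}
The sum $\sum_ih_i$ has drift $h_1+n$ and diffusion coefficient $2\sqrt{h_1}$. Its supremum on a bounded time interval therefore has all moments. The $h_l$, $l\ge2$, increase and solve the same scalar differential equation, so they keep their order and distinct ones stay distinct. Moreover,
\begin{equation}\label{eq:intpsi}
\int_0^t\psi_l\,dt'=\log\frac{h_l(t)}{h_l(0)} .
\end{equation}
The drift of $\log(h_2-h_1)$ is at least $-(h_1+p)\psi_2$, whose integral stays finite up to a first collision by \eqref{eq:intpsi}. Since $\log(h_2-h_1)$ is bounded above on bounded time intervals, so is its local martingale part. That part thus has a finite limit at the collision time. So $\log(h_2-h_1)$ is bounded below, and no collision occurs.

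The drift of $(z,\sigma)$ is $(z/2,0)+\frac14\nabla\sum_l\log(\sigma_l^2-\|z\|^2)$. Each logarithm is concave on $\{\sigma_l>\|z\|\}$, which gives the distance bound.

Finally, $\dot h_2=h_2\psi_2\ge1$. For the extension, Fatou's lemma gives $\int_0^t t'\psi_2(t')\,dt'\le h_2(t)$. Thus $h_1<h_2$ at arbitrarily small rational times. By the distance bound, the extension coincides from any such time on with the solution restarted there.
\end{proof}

If the $h_i$ are initially distinct, choose $v_1$ continuously along the path. The closed loop under \eqref{eq:law} then has locally smooth coefficients. By Lemma~\ref{lem:gen} and Yamada--Watanabe uniqueness, $(h,e)$ has the same law as in \eqref{eq:ref}. Lemma~\ref{lem:ref} shows that the law \eqref{eq:law} is defined for all time.

\subsection{The interchange inequality}
Let $\lambda(h_1,e)\ge0$ be smooth and bounded, with all derivatives bounded. Suppose that $\partial_1\lambda\ge0$, $\partial_e\lambda\le0$, and $\lambda=0$ for $e\ge\hat e$, where $\hat e$ is finite. Along \eqref{eq:ref} started at $(h,e)$, define
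\begin{equation}\label{eq:P}
P(h,e)=\E\exp\Big(-\int_0^\infty\lambda(h_1(t),e_t)\,dt\Big).
\end{equation}
This is a smoothed probability that the law \eqref{eq:law} fails. The integrand vanishes after time $(\hat e-e)/n$. By Lemma~\ref{lem:ref}, $P$ is locally Lipschitz in $e$ and the singular values of $F$, and hence in $(F,e)$.

\begin{lemma}\label{lem:key}
For every $v\in\R^m$, we have $\cQ_vP\ge0$ on $\R^{n\times m}\times\R$ in the sense of distributions.
\end{lemma}

The proof is given in Appendix~\ref{app:key}. Its starting point is the commutation relation
\begin{equation}\label{eq:comm}
[\cL_1,\cL_j]=\kappa\,(\cL_j-\cL_1),\qquad \kappa=\frac{h_1+h_j}{(h_j-h_1)^2},\quad j\ge2 .
\end{equation}
Formally, $\cL_1P=\lambda P$, so $q=\cL_jP$ satisfies $(\cL_1-\kappa-\lambda)q=(\cL_j\lambda-\kappa\lambda)P$. Probing direction $j$ lowers $h_1$ and raises $e$, and adds no noise to either. Hence $\cL_j\lambda\le0$, and the maximum principle suggests $q\ge0$. The appendix deals with the singularity of the coefficients at $h_1=h_2$, which this formal argument ignores.

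\subsection{Optimality}
For a continuous-time strategy, let $e(r)$ be the predicted energy at the first time when $h_1\ge r$, with $e(r)=\infty$ if there is no such time. Let $e^\star(r)$ be the same quantity for \eqref{eq:ref}, started at $e=0$ and the values $h_i$ of the prior.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{a1} hold. Every continuous-time strategy satisfies
\begin{equation}\label{eq:dom}
\Prob\big(e(r)\le\bar e\big)\le\Prob\big(e^\star(r)\le\bar e\big)\qquad\text{for all }r>0,\ \bar e\ge0 .
\end{equation}
If the values $h_i$ of the prior are distinct, the law \eqref{eq:law} achieves equality for all $r$ and $\bar e$.
\end{theorem}
\begin{proof}
The equality follows from the paragraph after Lemma~\ref{lem:ref}. We prove \eqref{eq:dom} in two parts.

\textbf{Part I.} We show that $P(F_t,e_t)$ is a submartingale under every strategy. Let $P_\eta$ be a mollification of $P$ in $(F,e)$ at scale $\eta$. The second-order coefficients of $\cQ_v$ are constant, its first-order coefficients are smooth, and $P$ is locally Lipschitz. Lemma~\ref{lem:key} therefore gives $\cQ_vP_\eta\ge-c\eta\|v\|^2$ on any fixed compact set, with $c$ independent of $v$. Apply It\^o's formula up to the exit from this set, use $\int\|v\|^2dt\le e_t/n$, and let $\eta\to0$. Thus $P(F_t,e_t)$ is a local submartingale. Since $0\le P\le1$, it is a submartingale.

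\textbf{Part II.} Fix $r'<r$ and $\hat e>\bar e$. Choose an admissible $\lambda$ that is positive exactly on $\{h_1>r',\,e<\hat e\}$, and let $P_k$ be \eqref{eq:P} for the rate $k\lambda$. As $k\to\infty$, $P_k$ decreases to the probability that \eqref{eq:ref} never enters this open set. The limit is zero on $\{h_1\ge r,\,e\le\bar e\}$. At the initial point, it is at least $1-\Prob(e^\star(r')\le\hat e)$. Optional stopping at the first time when $h_1\ge r$ now yields
\[
1-\Prob(e^\star(r')\le\hat e)\le1-\Prob(e(r)\le\bar e).
\]
Let $r'\uparrow r$ and $\hat e\downarrow\bar e$. The paths of \eqref{eq:ref} are continuous, so $e^\star(r')\uparrow e^\star(r)$, and \eqref{eq:dom} follows.
\end{proof}

The law \eqref{eq:law} depends on neither $r$ nor $\bar e$. It therefore also solves the converse problem of reaching the best possible accuracy within a given budget. We now return to the plant \eqref{eq:sys}.

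\begin{theorem}\label{thm:discrete}
Let Assumption~\ref{a1} hold and let $r=c_\delta/\varrho^2$. Then
\[
\cE^\star_\mathrm{acc}=\E\,e^\star(r)<\infty .
\]
If the values $h_i$ of the prior are distinct, the energy of the law \eqref{eq:law}, stopped when \eqref{eq:goal} holds, tends to $\cE^\star_\mathrm{acc}$ as $s\to0$. For other priors, $\cE^\star_\mathrm{acc}$ is approached by preceding this law with $m$ small, linearly independent inputs.
\end{theorem}
\begin{proof}
Discrete-time strategies are special continuous-time strategies. Integrating the tail probabilities in \eqref{eq:dom} thus gives $\cE^\star_\mathrm{acc}\ge\E e^\star(r)$. For the upper bound, we may assume $h_1<r$ initially.

\textbf{Part I (uniform integrability).} Let $\tau=sT$ for the discrete law with $s\le1$, and let $\tau$ be the stopping time for the continuous law. On this time scale, the conditional energy grows at a rate of at most $r+n$, and $\log\det D$ grows at a rate of at least $1/2$. Applying \eqref{eq:logdet} to truncated experiments gives
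\begin{equation}\label{eq:tau}
\E\tau\le c\,(1+\tr H_0)^{1/2},
\end{equation}
where $c$ depends only on $n$ and $r$. Apply \eqref{eq:tau} again from the first sampling instant after $t$. With \eqref{eq:mean} and the Cauchy--Schwarz and Markov inequalities, we obtain $\E(\tau-t-1)_+\le c\,t^{-1/2}$. This bound is uniform in $s$ and in bounded $H_0$. Hence $\tau$ and the accumulated conditional energy are uniformly integrable.

\textbf{Part II (convergence).} With $v=v_1$, the increment \eqref{eq:step} has mean $\frac s2Fv_1v_1^\top+O(s^2)$ and Gaussian noise $\sqrt s\,gv_1^\top$. The projector $v_1v_1^\top$ is smooth where the $h_i$ are distinct, and the continuous law never leaves this set. The diffusion approximation theorem \cite[Thm.~11.2.3]{stroock}, applied with localization, gives weak convergence to \eqref{eq:Fdyn} with $v=v_1$. When the limit reaches $h_1=r$, its drift is locally bounded and the noise in $h_1$ is nondegenerate. It thus exceeds $r$ immediately, so the hitting time is almost surely a continuous functional of the path. By Part I, the energies converge to $\E e^\star(r)$.

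\textbf{Part III (repeated values).} Lemma~\ref{lem:ref}, Part I and the same hitting argument show that $\E e^\star(r)$ is finite at every prior, and is the limit of its values at nearby priors with distinct $h_i$. After $m$ linearly independent inputs, $F$ has a density, so the $h_i$ are almost surely distinct. First let $s\to0$, and then let these inputs tend to zero. The bound \eqref{eq:tau} justifies dominated convergence.
\end{proof}

\section{Robust Control Design}\label{sec:robust}
The performance certificate also depends on the data only through $H$, and it is convex in $H$. The elimination used below is standard in data-based control \cite{vanwaarde}.

\begin{lemma}\label{lem:lmi}
The data certify the level $\gamma_\mathrm{p}$ if and only if there are $Y=Y^\top$ and $\mu>0$ such that $H=H_T$ satisfies
\begin{equation}\label{eq:lmi}
Y\succ\mu I+c_\delta B_0B_0^\top,\qquad
Y-\mu I+B_0(H-c_\delta I)B_0^\top\succ AYA^\top,\qquad
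\tr(CYC^\top)<\mu\gamma_\mathrm{p}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Petersen's lemma \cite{petersen} states that $\Omega+U\Delta V+(U\Delta V)^\top\succ0$ for all $\|\Delta\|\le1$ if and only if $\Omega\succ\mu^{-1}UU^\top+\mu V^\top V$ for some $\mu>0$. Write $K=LMX^{-1}$. With Schur complements, \eqref{eq:lyap} is then equivalent to
\begin{equation}\label{eq:big}
\begin{bmatrix}Z&AX+B_0FM&0\\ \star&X&M^\top\\ \star&\star&\mu^{-1}I\end{bmatrix}\succ0,\qquad Z=X-I-\mu^{-1}c_\delta B_0B_0^\top .
\end{equation}
By the projection lemma \cite{gahinet}, some $M$ satisfies $\Omega+UMV+(UMV)^\top\succ0$ if and only if $\Omega$ is positive definite on $\ker V$ and on $\ker U^\top$. For \eqref{eq:big}, these conditions read $Z\succ0$ and $Z+\mu^{-1}B_0HB_0^\top\succ AXA^\top$. Setting $Y=\mu X$ gives \eqref{eq:lmi}.
\end{proof}

As an example, take $B_0=I$, $m=n$ and $A=aI$ with $|a|\ge1$. This includes the multivariable version of the integrator with unknown gain in \cite{astrom}. The first two inequalities in \eqref{eq:lmi} are feasible if and only if $h_1>a^2c_\delta$. Up to its boundary, the goal \eqref{eq:goal} with $\varrho=1/|a|$ is therefore exactly quadratic stabilization.

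\section{Dual Control}\label{sec:dual}

\subsection{Proposed algorithm}
By \eqref{eq:mean}, the energy is an affine function of the mean of $H_T$. This leads to the semidefinite program (SDP)
\begin{equation}\label{eq:sdp}
\cE_\mathrm{sdp}=\inf_{\bar H,Y,\mu}\ \tr(\bar H-H_0)\qquad\text{s.t.}\quad\bar H\succeq H_0,\quad\mu>0,\quad\eqref{eq:lmi}\text{ with }H=\bar H .
\end{equation}
It needs no line search over multipliers. For $m=n$, Algorithm~\ref{alg} steers $H$ above a feasible point $\bar H$. The vector $v$ in Step~4 exists because it has to satisfy $n-1$ homogeneous equations in $n$ unknowns.

\begin{algorithm}[H]
\caption{Dual control by feedback exploration ($m=n$)}\label{alg}
\begin{algorithmic}[1]
\State Compute a feasible point $\bar H$ of \eqref{eq:sdp}.
\While{$H\not\succeq\bar H$}
\State Find an eigenvector of $H-\bar H$ for its smallest eigenvalue.
\State Choose a unit vector $v$ such that $Fv$ is a multiple of this eigenvector.
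\State Apply $u=\sqrt{s(F)}\,Lv$, and update $\hat G$ and $D$.
\EndWhile
\State Solve \eqref{eq:big} with $\tr(CXC^\top)<\gamma_\mathrm{p}^2$, and apply $u_k=LMX^{-1}x_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
\begin{theorem}\label{thm:dual}
Let Assumption~\ref{a1} hold with $m=n$. For every feasible $\bar H$, there is a step size function $s(F)\in(0,1]$ such that Algorithm~\ref{alg} stops almost surely, certifies $\gamma_\mathrm{p}$, and has energy at most $\tr(\bar H-H_0)+cn^2\log(2n+\tr\bar H)$. Here $c$ is an absolute constant. Moreover,
\begin{equation}\label{eq:sandwich}
\cE_\mathrm{sdp}\le\cE^\star_\mathrm{perf}\le\cE_\mathrm{sdp}+cn^2\log(2n+\tr H_0+\cE_\mathrm{sdp}).
\end{equation}
In particular, if \eqref{eq:sdp} is infeasible, no strategy of finite energy certifies $\gamma_\mathrm{p}$ almost surely.
\end{theorem}
\begin{proof}
\textbf{Part I (lower bound).} The matrices $H$ for which \eqref{eq:lmi} is feasible form a convex set. If $H_T$ lies in this set almost surely, so does $\E H_T$. By \eqref{eq:mean}, $\E H_T$ is then feasible for \eqref{eq:sdp}, with value $\cE$.

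\textbf{Part II (a potential).} Let $a$ and $b$ be the convolutions of $\max(t,0)$ and $\min(t,0)^2$ with a smooth even probability density supported in $[-1,1]$. Define
\[
\Pi=H-\bar H-(2n+2)I,\qquad \Psi=\tr a(\Pi)+4n^2\log\big(1+\tr b(\Pi)\big)\ \ge\ \tr\Pi .
\]
Let $\pi_1\le\dots\le\pi_n$ be the eigenvalues of $\Pi$. Before stopping, $d:=-\pi_1>2n+2$. Put $f=Fv$, with $v$ from Step~4. Under \eqref{eq:Fdyn}, $d\Pi=(ff^\top+I)dt+f\,dW^\top+dWf^\top$. For a smooth scalar function $\varphi$, it follows that
\[
\cQ_v\tr\varphi(\Pi)=\sum_l\varphi'(\pi_l)+\|f\|^2\Big(\varphi'(\pi_1)+2\varphi''(\pi_1)+\sum_{l\ge2}\frac{\varphi'(\pi_l)-\varphi'(\pi_1)}{\pi_l-\pi_1}\Big),
\]
where a quotient is read as a derivative if $\pi_l=\pi_1$. We have $0\le a'\le1$, with $a'=0$ below $-1$. We also have $b'\le0$, $b''\le2$ and $b'(\pi_1)=-2d$. Hence
\[
\cQ_v\tr a(\Pi)\le n+\frac{2n}{d}\|f\|^2,\qquad \cQ_v\tr b(\Pi)\le-d\|f\|^2 .
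\]
Since $1+\tr b(\Pi)\le2nd^2$ and the logarithm is concave, $\cQ_v\Psi\le n$.

The function $\Psi$ has a bounded continuous Hessian in $H$. The step \eqref{eq:step} therefore changes its mean by $s\cQ_v\Psi+o(s)$, uniformly for bounded $F$. Choose $s(F)\le1$, bounded away from zero on bounded sets, so that this change is at most $2n\log(1+s)$.

\textbf{Part III (energy and termination).} Let $\cE_k$ be the energy up to time $k\wedge T$, and let $\bar\cE=\tr(\bar H-H_0)$. Initially $\Pi\preceq-(2n+2)I$, so $\Psi\le cn^2\log(2n+\bar\cE)$. Part II, \eqref{eq:mean} and \eqref{eq:logdet} give
\[
\cE_k-\bar\cE\le n(2n+2)+cn^2\log(2n+\bar\cE)+2n^2\log\frac{11(\tr H_0+n^2+\cE_k)}{n^2}.
\]
Bound the last logarithm by its tangent at $\tr H_0+n^2+\cE_k=4(\tr\bar H+n^2)$. The last term is then at most $cn^2\log(2n+\tr\bar H)+\frac12(\cE_k-\bar\cE)_+$. This proves the energy bound, uniformly in $k$.

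It follows that $\tr H_{k\wedge T}$ is a submartingale bounded in $L^1$, and hence almost surely bounded. So the step sizes stay away from zero along almost every path. By \eqref{eq:logdet}, $\sum_{k<T}\log(1+s_k)$ is almost surely finite, and thus $T<\infty$. At that time $H_T\succeq\bar H$, so \eqref{eq:lmi} holds. Taking the infimum over $\bar H$ gives \eqref{eq:sandwich}.
\end{proof}

\subsection{Discussion}
\textit{Summary:} In \cite{source}, the change of the estimate during exploration is an additional uncertainty that the design has to tolerate. In the variable $H$, the same change is a martingale disturbance that the experiment can counteract. For relative accuracy, the best way to counteract it is \eqref{eq:law}. For robust performance with a square gain, \eqref{eq:sandwich} bounds its entire cost by an additive term in which no stability margin or condition number appears.

\textit{Limitations:} The state matrix is known. This is a reasonable idealization for long experiments on a stable plant, where the noise identifies $A$ at no energy, but we prove nothing for unknown $A$. Neither the duration nor the state is penalized, and the discrete-time infimum is approached by long experiments of small amplitude. Exact optimality is proved only for the goal \eqref{eq:goal}. For robust $H_2$ performance, we obtain only \eqref{eq:sandwich}, and only for $m=n$.

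We also do not claim exact optimality for the input energy $\sum\|u_k\|^2$, although a comparison is available. Suppose that two experiments certify $\varrho<1$, with final matrices $D$ and $D'$, and that both credibility regions contain $G$. Then $r(1-\varrho)^2(D')^{-1}\preceq G^\top G\preceq h_m(1+\varrho)^2D^{-1}$, where $h_m$ belongs to the first experiment. Hence
\[
D\preceq\frac{h_m}{r}\Big(\frac{1+\varrho}{1-\varrho}\Big)^2D'.
\]
An experiment that ends with nearly equal $h_i$ and a small $\varrho$ thus nearly minimizes $D_0+\sum u_ku_k^\top$ in the semidefinite order.

\textit{Related approaches:} In the present setting, $D$ depends only on the inputs. A deterministic rule that optimizes a fixed function of $D$, such as an A-, D- or E-optimal rule, is therefore open-loop. The law \eqref{eq:law} instead uses the pair $(\hat G^\top\hat G,D^{-1})$. It can be viewed as a feedback form of the design principle in \cite{koung}. The adaptive designs in \cite{gerencser,wagenmaker} cover more general models, but their optimality is asymptotic. Theorem~\ref{thm:main} holds at every accuracy and concerns the whole distribution of the cost.

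\section{Example}
We consider a prior with zero mean, so that even the signs of the gains are unknown. Note that $r\ge c_\delta\ge cn$ for an absolute constant $c$, because $\|N\|^2$ dominates $\chi^2_n$ and $\delta\le1/2$.

\begin{proposition}\label{prop:gap}
Let Assumption~\ref{a1} hold with $\hat G_0=0$.
\begin{itemize}
\item[\textbf{I.}] We have $mr\le\cE^\star_\mathrm{acc}\le m(2r+m)$.
\item[\textbf{II.}] There are absolute constants $c,\eta_0>0$ with the following property. Let $m=n\ge2$ and $0<\eta\le\eta_0$. If the inputs and the duration are independent of the measurements, and \eqref{eq:goal} holds with probability at least $1-\eta$, then $\cE\ge cn^3r/\eta^2$.
\end{itemize}
\end{proposition}
\begin{proof}
\textbf{Part I.} The lower bound follows from \eqref{eq:mean}. In \eqref{eq:ref}, $\sum_ih_i-e$ is a martingale, which settles the case $m=1$. For $m\ge2$, we have $h_2=\dots=h_m$ at all times, and the gap $\xi=h_2-h_1$ has drift $h_1(m/\xi-1)-(n-m)$. Until $h_2$ reaches $r+m$, we have $\xi\le r+m$. From then until $h_1$ reaches $r$, we have $\xi\ge m$, so the drift is nonpositive. The stopped gap therefore has mean at most $r+m$. Consequently, $\E e^\star(r)\le mr+(m-1)(r+m)$, and Theorem~\ref{thm:discrete} applies.

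\textbf{Part II.} Put $U=D_0^{-1/2}(D_T-D_0)D_0^{-1/2}$, so that $\cE=n\,\E\tr U$. Given the inputs, the rows of $\hat G_T$ are independent $\mathcal N(0,D_0^{-1}-D_T^{-1})$ vectors. Hence $H_T$ has the law of $NUN^\top$. Let $\varsigma$ be the least singular value of $N$. Its right singular vector $v$ is uniformly distributed and independent of $\varsigma$, and $h_1\le\varsigma^2v^\top Uv$. Since $\E v^\top Uv=\cE/n^2$, Markov's inequality gives
\[
\eta\ge\tfrac12\Prob\big(\varsigma^2<rn^2/(2\cE)\big).
\]
Regress the first column of $N$ on the others. The squared residual is $\chi_1^2$. The coefficient vector is independent of the residual, and its squared norm is a ratio $\chi^2_{n-1}/\chi_2^2$ of independent variables. Thus $\varsigma^2\le\chi_1^2/(1+\chi^2_{n-1}/\chi^2_2)$. The denominator is at least $n$ with probability $1-(1+\frac1{n-1})^{-(n-1)/2}\ge\frac14$. We obtain $\eta\ge\frac18\Prob(\chi_1^2<rn^3/(2\cE))$, which implies the claim.
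\end{proof}

For a square gain, every open-loop input, harmonic or random, therefore needs at least $cn^2/\eta^2$ times the optimal energy. The feedback law, moreover, obtains its certificate with probability one.

\section{Conclusion}
For a known state matrix and a Gaussian prior on a square or tall input gain, we have determined the exploration law that certifies relative accuracy with the least injected energy. It probes the weakest direction of the normalized estimate and needs one eigenvector computation per step. For a square gain, a targeted version of this law certifies robust $H_2$ performance, with an energy that exceeds an SDP lower bound by at most $n^2$ times a logarithmic factor. Exact solutions for an unknown state matrix, and for simultaneous exploration and regulation, remain open.

\appendices

\section{The commutator with a general interaction}\label{app:comm}
Fix $j\ge2$ and a smooth function $\psi$. Put $\xi_l=h_l-h_1$ and $\omega(\xi)=\xi\psi(\xi)$. A subscript $l$ on a function of $\xi$ means evaluation at $\xi_l$. Define
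\begin{gather*}
\vartheta_i=h_i\partial_i,\qquad V_l=\vartheta_l-\vartheta_1,\qquad\chi_l=\frac1{h_l-h_j},\qquad
\cM_i=2h_i\partial_i^2+p\,\partial_i,\qquad \cS_i=\cM_i+\vartheta_i+(h_i+n)\partial_e,\\
\cA=\cS_1+\sum_{l\ge2}\psi_lV_l,\qquad
\cB=\cS_j+\psi_jV_j+\sum_{l\ne1,j}\chi_l(V_l-V_j).
\end{gather*}
For $\psi(\xi)=1/\xi$, we have $\cA=\cL_1$ and $\cB=\cL_j$. The point of the next lemma is that changing $\psi$ produces only a first-order error in \eqref{eq:comm}.

\begin{lemma}\label{lem:comm}
Let $\kappa=-2h_j\psi_j'-\psi_j$ and $\tilde\kappa=-2h_1\psi_j'+\psi_j$. Then $[\cA,\cB]=\kappa\cB-\tilde\kappa\cA+\cR$, where
\begin{align*}
\cR&=2(\omega_j'\psi_j-\omega_j'')V_j+\omega_j'\big(\vartheta_1+\vartheta_j+2(h_1+h_j+n)\partial_e\big)+\sum_{l\ne1,j}(\alpha_lV_j+\beta_lV_l),\\
\alpha_l&=\Gamma_l+h_1\psi_l\psi_j',\qquad
\beta_l=-\Gamma_l+\chi_lh_j\psi_j'+\tilde\kappa\psi_l-(\chi_lh_l+h_1\psi_j)\psi_l',\\
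\Gamma_l&=\chi_l^2(h_l\psi_l-h_j\psi_j)-\chi_l(\psi_j+h_j\psi_j').
\end{align*}
If $\psi(\xi)=1/\xi$ near all the $\xi_l$, then $\cR=0$ and \eqref{eq:comm} holds.
\end{lemma}
\begin{proof}
We have $[\cS_1,\cS_j]=0$ and $[\cS_i,\vartheta_i]=\cM_i-h_i\partial_e$. Therefore
\begin{align*}
[\cS_1,\psi_jV_j]&=\big(2h_1\psi_j''-(h_1+p)\psi_j'-4\psi_j'\vartheta_1\big)V_j-\psi_j(\cM_1-h_1\partial_e),\\
[\cS_j,\psi_jV_j]&=\big(2h_j\psi_j''+(h_j+p)\psi_j'+4\psi_j'\vartheta_j\big)V_j+\psi_j(\cM_j-h_j\partial_e).
\end{align*}
Subtracting these and using $2\vartheta_i^2=h_i\cM_i+(2-p)\vartheta_i$ gives
\[
[\cS_1+\psi_jV_j,\ \cS_j+\psi_jV_j]=\kappa\cM_j-\tilde\kappa\cM_1-\big(2\omega_j''+(h_1+h_j)\psi_j'\big)V_j+(h_1+h_j)\psi_j\partial_e .
\]
Now subtract $\kappa(\cS_j+\psi_jV_j)-\tilde\kappa(\cS_1+\psi_jV_j)$. Since $\tilde\kappa-\kappa=2\omega_j'$, this leaves the first two terms of $\cR$.

The only other nonzero brackets are, for $l\ne1,j$,
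\begin{align*}
[\psi_jV_j,\chi_l(V_l-V_j)]&=h_j\psi_j\chi_l^2(V_l-V_j)+\chi_lh_j\psi_j'V_j,\\
[\psi_lV_l,\chi_l(V_l-V_j)]&=-h_l\psi_l\chi_l^2(V_l-V_j)-\chi_lh_l\psi_l'V_l,\\
[\psi_lV_l,\psi_jV_j]&=h_1\psi_l\psi_j'V_j-h_1\psi_j\psi_l'V_l .
\end{align*}
Their sum minus $\kappa\chi_l(V_l-V_j)-\tilde\kappa\psi_lV_l$ is $\alpha_lV_j+\beta_lV_l$.

For $\psi=1/\xi$, we have $\omega=1$, $\kappa=\tilde\kappa=(2h_1+\xi_j)/\xi_j^2$, and
\[
\Gamma_l=\frac{h_1}{\xi_j^2\xi_l},\qquad
\chi_l(h_l\psi_l'-h_j\psi_j')=\frac{h_1(\xi_j+\xi_l)}{\xi_j^2\xi_l^2}+\frac1{\xi_j\xi_l}.
\]
Substitution gives $\alpha_l=\beta_l=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
For $m=1$, the function $P$ is smooth and $\cQ_vP=\|v\|^2\lambda P\ge0$. Let $m\ge2$. Fix $j\ge2$ and a compact set of initial values $(h,e)$ with $0\le h_1<\dots<h_m$. On this set, $h_2\ge c_0>0$. The constants $c$ and $d$ below may depend on this set, on $n$ and on $\lambda$, but not on $\epsilon$.

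\textbf{Part I (regularization).} Choose a smooth $\zeta$ with $0\le\zeta'\le1$, with $\zeta=1/2$ on $(-\infty,0]$, and with $\zeta(t)=t$ on $[1,\infty)$. For $\epsilon\in(0,1)$ smaller than all initial gaps, set
\[
\psi(\xi)=\frac1{\epsilon\,\zeta(\xi/\epsilon)},\qquad\phi(\xi)=\frac1{\max(\xi,\epsilon)} .
\]
Then $1/\psi$ is $1$-Lipschitz, $\psi=2\phi$ is constant on $\xi\le0$, and
\begin{equation}\label{eq:psi}
\phi\le\psi\le2\phi,\qquad0\le-\psi'\le\psi^2,\qquad|\psi''|\le c\psi^3,\qquad\xi\psi\le1 .
\end{equation}
Run \eqref{eq:ref} with $\psi_l=\psi(\xi_l)$. Its generator is $\cA$. The $h_l$, $l\ge2$, still increase, keep their strict order and satisfy \eqref{eq:intpsi}, but $h_1$ may now cross them.

All times below are at most the time $\hat\tau$ at which $e$ reaches $\hat e$, and $\hat\tau\le c$. The drift of $\sum_ih_i$ is at most $h_1+n$. So $\Theta=1+\sup_{t\le\hat\tau}\sum_ih_i(t)$ has all moments bounded by polynomials in its initial value, uniformly in $\epsilon$.

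Define $P^\epsilon$ by \eqref{eq:P} for this process. The process agrees with \eqref{eq:ref} until $\xi_2$ reaches $\epsilon$. Let $\Omega_\epsilon$ be the event that this happens by time $\hat\tau$. Lemma~\ref{lem:ref} gives $\Prob(\Omega_\epsilon)\to0$, and hence $P^\epsilon\to P$ pointwise.

Because $\psi'\le0$, the Jacobian of the drift of $(z,\sigma)$ is a symmetric matrix bounded above by $\frac12(1+\sum_l\psi_l)I$. By \eqref{eq:intpsi}, the derivative of the flow has norm at most $c\Theta^m$. It follows that, on $\{h_2\ge c_0\}$,
\begin{equation}\label{eq:grad}
|\partial_eP^\epsilon|+\sum_i|\vartheta_iP^\epsilon|\le c\Big(1+\sum_ih_i\Big)^d .
\end{equation}
For fixed $\epsilon$, the Jacobian is bounded above, the noise is additive, and all derivatives of the drift grow polynomially. Repeated differentiation of the flow shows that $P^\epsilon$ is smooth in $(z,\sigma,e)$, with derivatives of polynomial growth. It is radial in $z$, so by Whitney's theorem on even functions it is smooth in $h_1\ge0$. It is also symmetric in $h_2,\dots,h_m$, so $(\vartheta_l-\vartheta_j)P^\epsilon$ vanishes at $h_l=h_j$. Thus $q=\cB P^\epsilon$ is smooth too, with derivatives of polynomial growth on $\{h_2\ge c_0\}$.

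\textbf{Part II (maximum principle).} We have $\cA P^\epsilon=\lambda P^\epsilon$, $\tilde\kappa\ge0$, $\partial_j\lambda=0$, and
\[
\cB\lambda=-h_1\psi_j\partial_1\lambda+(h_j+n)\partial_e\lambda\le0 .
\]
Lemma~\ref{lem:comm} gives
\[
(\cA-\kappa-\lambda)q=(\cB\lambda-\tilde\kappa\lambda)P^\epsilon+\cR P^\epsilon\le|\cR P^\epsilon| .
\]
Put $Z_t=\exp(-\int_0^t\kappa\,dt')$. Since $\kappa\ge-\psi_j$, \eqref{eq:intpsi} gives $Z_t\le c\Theta$. Also $q=0$ for $e\ge\hat e$, where $P^\epsilon=1$. It\^o's formula therefore yields
\begin{equation}\label{eq:FK}
\cB P^\epsilon(h,e)\ge-\E\int_0^{\hat\tau}Z_t\,|\cR P^\epsilon|\,dt .
\end{equation}
Parts III--V show that the right-hand side tends to zero.

\textbf{Part III (size of the remainder).} Let $\phi_*=\phi_2$ if $j\ge3$, let $\phi_*=\phi_3$ if $j=2<m$, and let $\phi_*=1$ if $m=2$. We claim that
\begin{equation}\label{eq:rem}
|\cR P^\epsilon|\le c\,\Theta^d\phi_j^2\phi_*\mathbf 1_{\{\xi_2<\epsilon\}} .
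\end{equation}
The indicator comes from Lemma~\ref{lem:comm}. Note that $\psi_l\ge1/\Theta$. By \eqref{eq:psi}, $|\omega_j'|\le\psi_j$, $|\omega_j''|\le c\psi_j^2$ and $\tilde\kappa\le c\Theta\psi_j^2$. In view of \eqref{eq:grad}, it remains to show $|\alpha_l|+|\beta_l|\le c\Theta\psi_j^2\psi_l$.

Suppose first that $1/4\le\psi_l/\psi_j\le4$. The term $\Gamma_l$ is a second divided difference of $h\mapsto h\psi(h-h_1)$ at $h_j,h_j,h_l$. The term $\chi_l(h_l\psi_l'-h_j\psi_j')$ is a first divided difference of $h\mapsto h\psi'(h-h_1)$. By \eqref{eq:psi}, these and all remaining terms are at most $c\Theta\psi_j^3$ in absolute value.

Otherwise, the Lipschitz property of $1/\psi$ gives $|\chi_l|\le\frac43\min(\psi_j,\psi_l)$. This bounds every term as required, except for $(\chi_lh_l+h_1\psi_j)\psi_l'$ when $\psi_l>4\psi_j$. In that case $\psi_j<1/(2\epsilon)$, so $\psi_j=1/\xi_j$ and
\[
\chi_lh_l+h_1\psi_j=h_j\xi_l\chi_l\psi_j .
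\]
Since $|\xi_l\psi_l'|\le\psi_l$, this term also satisfies the bound. This proves \eqref{eq:rem}.

\textbf{Part IV (a Lyapunov function).} Define $\rho$ by $\rho'=-\phi\rho$ and $\rho(\xi)=1/\xi$ for $\xi\ge\epsilon$. Then $\rho\ge\phi$. Let $\Lambda=\prod_{l\ge2}\rho_l^{\nu_l}$, with the following nonzero exponents:
\[
\nu_j=1.05\quad\text{if }j\ge3;\qquad\qquad \nu_2=0.95,\quad\nu_3=0.1\quad\text{if }j=2 .
\]
For $m=2$, all terms with index $3$ are omitted. The function $\rho$ is $C^1$ and piecewise smooth, so the It\^o--Tanaka formula applies without a local time term.

We have $(h_l+h_1)\psi_l\ge2h_1\phi_l$, because $h_l\ge h_1$ if $\xi_l\ge0$, and $\psi_l=2\phi_l$ if $\xi_l<0$. We also have $h_j|\psi_j'|\ge h_1|\phi_j'|$, because $\phi'=0$ below $\epsilon$. With $\Sigma=\sum_l\nu_l\phi_l$, differentiation therefore gives
\begin{gather*}
\frac{(\cA-\kappa)\Lambda}{\Lambda}\le h_1J+(h_1+p)\Sigma+\psi_j,\\
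J=2\Sigma^2+2\sum_l\nu_l\big(|\phi_l'|-\phi_l^2\big)-2|\phi_j'|-\sum_l\sum_{i\ne1,l}\nu_l\phi_l\phi_i .
\end{gather*}
Using $|\phi'|\le\phi^2$ and $\phi_2\ge\phi_3\ge\cdots$, we find
\begin{align*}
J&\le0.205\,\phi_j^2-1.05\,\phi_j\phi_2&&\text{if }j\ge3,\\
J&\le-0.095\,\phi_2^2-0.67\,\phi_2\phi_3+0.02\,\phi_3^2&&\text{if }j=2 .
\end{align*}
In both cases, $J\le-0.09\,\phi_j\phi_2$. If $h_1\le c_0/2$, then all $\phi_l\le2/c_0$. If $h_1>c_0/2$, then
\[
(h_1+p)\Sigma+\psi_j\le ch_1\phi_j\le0.04\,h_1\phi_j\phi_2+ch_1 .
\]
In either case, $(\cA-\kappa)\Lambda\le\big(c(h_1+n)-c^{-1}\phi_j\phi_2\big)\Lambda$. Apply It\^o's formula to the nonnegative process $Z_t\exp(-ce_t)\Lambda$. Since $e_t$ is bounded up to time $\hat\tau$, localization and monotone convergence give
\begin{equation}\label{eq:lyapint}
\E\int_0^{\hat\tau}Z_t\,\Lambda\phi_j\phi_2\,dt\le c .
\end{equation}

\textbf{Part V (the error vanishes).} On $\{\xi_2<\epsilon\}$, the choice of exponents implies
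\[
\phi_j^2\phi_*\le(\Lambda\phi_j\phi_2)^{40/41}\phi_2^{1/41}.
\]
Here we use $\phi_3\le\phi_2$ if $j=2<m$, and $\phi_2\ge1$ if $m=2$. Combine \eqref{eq:rem} and \eqref{eq:lyapint} by H\"older's inequality. Then use $Z_t\le c\Theta$ and $\int\phi_2\,dt\le c\Theta$, which follows from \eqref{eq:intpsi}. The result is
\[
\E\int_0^{\hat\tau}Z_t|\cR P^\epsilon|\,dt\le c\,\Big(\E\big[\Theta^{41d+2}\mathbf 1_{\Omega_\epsilon}\big]\Big)^{1/41}.
\]
The right-hand side is bounded on the compact set of initial values, and tends to zero at each of its points.

\textbf{Part VI (return to matrices).} On that compact set, $\cA=\cL_1$ and $\cB=\cL_j$. Hence $\cL_1P^\epsilon=\lambda P^\epsilon\ge0$. By \eqref{eq:FK} and Part V, the negative part of $\cL_jP^\epsilon$ tends to zero boundedly, for each $j\ge2$. Lemma~\ref{lem:gen} and dominated convergence show that $\cQ_vP\ge0$ in the sense of distributions wherever the singular values of $F$ are distinct.

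The matrices with a repeated singular value form a closed algebraic set of codimension at least two. Every nonnegative test function is therefore a limit in $W^{1,1}$ of nonnegative test functions that vanish near this set and have a common compact support. Since $P$ is locally Lipschitz, one integration by parts shows that $\cQ_vP$ is continuous under such limits. Thus $\cQ_vP\ge0$ on all of $\R^{n\times m}\times\R$.\hfill$\blacksquare$

\end{document}
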